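# The Price of Broadcasting in Adaptive Subgradient Learning with Schedule-Dependent Costs

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The broadcast adaptive subgradient method minimizes time-varying convex costs over a network without simultaneous exchange of estimates. We study what remains of its guarantee when the costs are Lipschitz and share a minimizer, but may depend on the whole realized communication schedule. With nonexpansive mixing, the cumulative squared cost stays bounded. We prove that it can grow polynomially for every i.i.d. sequence of $\epsilon$-broadcast consensus matrices in which no agent sends and receives at once, even with signed or matrix-valued weights. For $N$ agents and one sender per iteration, the smallest achievable growth exponent is exactly
$$\frac{\ln\frac1{1-\epsilon}}{\ln\frac1{1-\epsilon}+2\ln\frac N{N-1}}.$$
For broadcast gossip with mixing parameter $\gamma$ on any connected graph of maximum degree $\Delta$, the worst case over $T$ iterations is almost surely $\Theta(T^\beta)$, where $\beta=\ln(1/\gamma)/(\ln(1/\gamma)+\ln(1+1/\Delta))$. A summability test identifies the growth rates that a single cost sequence can sustain. For broadcast gossip we also show that asymptotic minimization survives every bounded look-ahead into the schedule, and no look-ahead that tends to infinity.

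**Categories and Subject Descriptors:** G.1.6 [Mathematics of Computing]: Optimization

**General Terms:** Algorithms, Theory

**Keywords:** Decentralized convex optimization, broadcast gossip, lower bounds, products of random matrices

## 1. INTRODUCTION

In many multiagent learning problems, each agent builds a stream of convex costs from its own measurements, and all these costs must be driven to their minima using only local communication. A standard approach alternates an adaptive projected subgradient step [2] with linear mixing of the estimates. If every mixing matrix is nonexpansive, as in [3], the analysis is deterministic: uniformly Lipschitz costs with a common minimizer are minimized asymptotically, however they were produced. The usual nonexpansive rules, such as pairwise gossip [4], require agents to exchange estimates simultaneously.

Cavalcante, Rogers, Jennings and Yamada [1] removed this requirement. Their matrices are random and nonexpansive only in mean square, which admits the one-way transmissions of broadcast gossip [5]. Their Theorem 1(b) asserts almost sure asymptotic minimization. Since the costs in their application depend on which agent is active, footnote 4 of [1] extends the theorem to all function sequences that arise in a realization. A pathwise guarantee of this kind is what one needs when data and channel access may be correlated in an unknown way. We determine how much of it one-way communication can provide.

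Later analyses cover broadcasts [6] and dependent random matrices that are doubly stochastic in conditional expectation [7], but they concern fixed costs. The closest negative results that we know are of three kinds. Li et al. [8] construct switching sequences under which a distributed subgradient method fails to converge, using costs with no common minimizer. Cesa-Bianchi et al. [9] force linear regret by correlating activations with losses, again without a common minimizer, for agents that share feedback rather than estimates. Frasca and Fagnani [10] quantify the trade-off between speed and bias in broadcast averaging. That bias does no harm in itself when all agents share a minimizer.

We identify a different obstruction. An agent that listens for a long time before it transmits has its latest update overwritten, so it can be made to repeat the same error. The main contributions are as follows:

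- We prove a polynomial lower bound for all i.i.d. half-duplex schemes that satisfy the matrix conditions of [1] (Theorem 1). For one sender per iteration, its exponent is optimal for every number of agents, dimension and contraction parameter $\epsilon\in(0,1)$ (Corollary 1).
- For broadcast gossip on every connected graph, we find the worst-case growth up to constant factors, together with an exact summability test (Theorem 2).
- For broadcast gossip, we show that a look-ahead of $H$ iterations permits an expected loss of exact order $\gamma^{-H}$. If only the sender updates, the pathwise guarantee holds precisely on complete graphs (Theorem 3).

Our lower bounds use costs that are correlated with *later* transmissions. They refute the unrestricted reading of the footnote, and they do not contradict Theorem 1 of [1] for costs fixed in advance. Theorem 3 confirms asymptotic minimization for the particular noiseless application to which the footnote was attached.

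Sect. 2 describes the model. Sect. 3 proves the general lower bound. Sect. 4 analyzes broadcast gossip and returns to the source localization algorithm of [1].

## 2. PRELIMINARIES

There are $N\ge2$ agents with estimates $h_k[i]\in\mathbb R^M$, $i=0,1,\ldots$, stacked into $\psi[i]\in\mathbb R^{MN}$. We write $e_k$ for the standard basis of $\mathbb R^N$ and $\mathbf 1$ for the vector of ones. The matrix $J=N^{-1}\mathbf 1\mathbf 1^T\otimes I_M$ projects onto the consensus subspace $\mathcal C=\{\mathbf 1\otimes v: v\in\mathbb R^M\}$.

**DEFINITION 1.** *An admissible problem consists of initial estimates with $\|h_k[0]\|\le1$, convex 1-Lipschitz costs $\Theta_k[i]:\mathbb R^M\to[0,\infty)$ with $\Theta_k[i](0)=0$, and a choice of subgradients $g_k[i]\in\partial\Theta_k[i](h_k[i])$.*

Placing the common minimizer at the origin is only a normalization. The method of [1] is
$$\psi[i+1]=P[i](\psi[i]+d[i]),\qquad d_k[i]=-\mu_k[i]\frac{\Theta_k[i](h_k[i])}{\|g_k[i]\|^2}\,g_k[i],\tag{1}$$
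with $d_k[i]=0$ if $g_k[i]=0$. The step sizes are arbitrary prescribed numbers in $[\mu_0,2-\mu_0]$, where $0<\mu_0\le1$. We put $\kappa=\mu_0(2-\mu_0)$ and define the *loss* by
$$\ell_k[i]=\Theta_k[i](h_k[i])^2,\qquad L(T)=\sum_{i<T}\sum_k\ell_k[i].$$
For a given realization of the matrices, $L^\star(T)$ is the supremum of $L(T)$ over admissible problems. Iteration $i$ is an *$a$-error* if $\Theta_k[i](h_k[i])\ge a$ for some $k$. A finite $L(\infty)$ implies asymptotic minimization, and infinitely many $a$-errors with $a>0$ rule it out.

Since $\langle g_k[i],h_k[i]\rangle\ge\Theta_k[i](h_k[i])$ and $\|g_k[i]\|\le1$, we have the standard inequality
$$\|h_k[i]+d_k[i]\|^2\le\|h_k[i]\|^2-\kappa\,\ell_k[i].\tag{2}$$
In particular, if $\|P[i]\|_2\le1$ for all $i$, then $L^\star(T)\le N/\kappa$ for all $T$. We compare this benchmark with the following class.

**DEFINITION 2.** *Let $\epsilon\in(0,1)$. A half-duplex scheme with parameter $\epsilon$ is an i.i.d. sequence of pairs $(S[i],P[i])$, where $S[i]$ is a set of senders and $P[i]$ has $M\times M$ blocks $W_{kj}[i]$, such that:*

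1. *$\|E[P^T(I-J)P]\|_2\le1-\epsilon$;*
2. *$\|E[P^TP]\|_2=1$;*
3. *$P$ is the identity on $\mathcal C$;*
4. *for $j\ne k$, $W_{kj}=0$ unless $j\in S$ and $k\notin S$.*

*It is a single-sender scheme if $|S[i]|=1$.*

Properties 1–3 define the $\epsilon$-broadcast consensus matrices of [1]. Property 4 says that only senders are heard and that senders do not listen. The blocks need not be scalar or nonnegative.

Let $\Phi(t,i)=P[t-1]\cdots P[i]$, with $\Phi(i,i)=I$. Then
$$\psi[t]=\Phi(t,0)\psi[0]+\sum_{i<t}\Phi(t,i)d[i].\tag{3}$$
If agent $k$ is silent in iterations $i,\ldots,t-1$, property 4 gives
$$\Phi(t,i)(e_k\otimes u)=e_k\otimes\big(W_{kk}[t-1]\cdots W_{kk}[i]\,u\big).\tag{4}$$

**EXAMPLE 1.** *(Broadcast gossip [5], as used in [1])* Fix a connected undirected graph and $\gamma\in(0,1)$. Write $j\sim m$ if $j$ and $m$ are distinct and adjacent. The senders $m[i]$ are independent and uniform, and $P[i]=V[i]\otimes I_M$ with
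$$V[i]=I+(1-\gamma)\sum_{j\sim m[i]}e_j(e_{m[i]}-e_j)^T.$$
Each $V[i]$ is row stochastic, and $E[V[i]]$ is symmetric. This is a single-sender scheme for some $\epsilon>0$ [5, 10]. On the complete graph, $V[i]=\gamma I+(1-\gamma)\mathbf 1e_{m[i]}^T$. Hence $(I-J)P[i]=\gamma(I-J)$, and we can take $\epsilon=1-\gamma^2$.

We use the multiplicative ergodic theorem for possibly singular matrices [11]. Because the smallest Lyapunov exponent is at most the average of all of them, it has the following consequence.

**FACT 1.** *Let $A_0,A_1,\ldots$ be i.i.d. $M\times M$ matrices with $E\ln^+\|A_0\|_2<\infty$. Almost surely there is a unit vector $u$, depending on the realization, such that*
$$\limsup_{n\to\infty}\frac1n\ln\|A_{n-1}\cdots A_0u\|\le\frac1M E\ln|\det A_0|\in[-\infty,\infty).$$

## 3. A LOWER BOUND FOR EVERY HALF-DUPLEX SCHEME

We first show that if updates are erased often enough, an agent can be made to err repeatedly.

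**LEMMA 1.** *Consider a half-duplex scheme, an agent $k$, a unit vector $v$, constants $a\in(0,1]$ and $\alpha,\lambda,c,C_0>0$, and an integer $b\ge1$. Suppose that for every large $n$ there is an event $E_n$, determined by the first $bn$ iterations, with $\Pr(E_n)\ge ce^{-\alpha\lambda n}$, on which some unit vector $u$ satisfies*
$$\langle u,v\rangle\ge a,\qquad\|\Phi(bn,0)(e_k\otimes u)\|\le C_0e^{-\lambda n}.\tag{5}$$
*Let $0<\beta<1/(1+\alpha)$. Then almost every realization admits an admissible problem that, for all large $T$, has at least $T^\beta$ $(a/2)$-errors in the first $T$ iterations.*

*All agents start at $v$. The only nonzero costs have the form $\max\{0,\langle u,h\rangle\}$ with $\|u\|=1$ and $\langle u,v\rangle\ge a$. They are given to agent $k$ at iterations where a time shift of some $E_n$ begins.*

PROOF. Choose $\delta>0$ with $\beta(1+\delta)(1+\alpha)<1$, and put $n_r=\lceil(1+\delta)\lambda^{-1}\ln r\rceil$. Divide time into consecutive epochs $r=2,3,\ldots$, where epoch $r$ consists of $\lceil r^{\alpha(1+\delta)+\delta}\rceil$ blocks of $bn_r$ iterations. Call a block *successful* if the corresponding shift of $E_{n_r}$ occurs, taking $E_n=\emptyset$ for small $n$.

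For large $r$, the blocks succeed independently with probability at least $ce^{-\alpha\lambda}r^{-\alpha(1+\delta)}$. Epoch $r$ therefore has no success with probability at most $\exp(-ce^{-\alpha\lambda}r^\delta)$. By the Borel–Cantelli lemma, almost surely every large epoch has a success.

Let $[i_r,\tau_r)$ be the first successful block of epoch $r$, or its last block if there is none. Since $\tau_r$ is a stopping time, the matrices from $\tau_r$ onward have the law of the original sequence. By property 2, the squared Frobenius norms $\|\Phi(\tau_r+t,\tau_r)\|_F^2$, $t\ge0$, form a nonnegative supermartingale starting at $MN$. Thus
$$X_r=\sup_{t\ge\tau_r}\|\Phi(t,\tau_r)\|_F$$
satisfies $\Pr(X_r>y)\le MN/y^2$, so $E[X_r]\le2\sqrt{MN}$. Consequently $\sum_r r^{-1-\delta}X_r<\infty$ almost surely.

Fix a realization with both properties. Choose $r_0$ so that every epoch $r\ge r_0$ has a success and
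$$3C_0\sum_{r\ge r_0}r^{-1-\delta}X_r\le a/2.$$
For $r\ge r_0$, let $u_r$ be a vector supplied by (5) for the block $[i_r,\tau_r)$, and set $\Theta_k[i_r](h)=\max\{0,\langle u_r,h\rangle\}$. All other costs are zero, and all agents start at $v$.

We claim that $\|h_k[i_r]-v\|\le a/2$ for all $r\ge r_0$. This bound puts the cost at $i_r$ in $[a/2,3/2]$, so $d_k[i_r]$ is a multiple of $u_r$ of length at most 3. If the bound holds for the earlier epochs, then (3), (5) and property 3 give
$$\|\psi[i_r]-\mathbf 1\otimes v\|\le\sum_{r_0\le r'<r}3X_{r'}C_0e^{-\lambda n_{r'}}\le a/2.$$
The claim follows by induction, and each epoch $r\ge r_0$ contains an $(a/2)$-error. Epoch $r$ ends by time $O(r^{(1+\delta)(1+\alpha)}\ln r)$, which gives the stated count. □

We now show that contraction toward consensus forces erasure. The proof uses the determinant of a triangular iteration matrix, as in Kahan's bound for successive over-relaxation [12]. Lyapunov exponents have also been used to study convergence rates of gossip, for example in [13].

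**THEOREM 1.** *(Lower bound for half-duplex schemes) Consider any half-duplex scheme with parameter $\epsilon$. Put $s=E|S[0]|$ and*
$$\alpha_\star=\frac{2(N-s)\ln\frac N{N-s}}{(N-1)\ln\frac1{1-\epsilon}}.$$
*Let $0<\beta<1/(1+\alpha_\star)$. For almost every realization there is an admissible problem that, for all large $T$, has at least $T^\beta$ errors of size at least $1/(2\sqrt M)$ in the first $T$ iterations. In particular, $L(T)\ge T^\beta/(4M)$.*

*In this problem the agents start in consensus and only one agent has nonzero costs. These costs are distances to half-spaces that contain a common ball.*

PROOF. We have $0<s<N$, because otherwise properties 3 and 4 give $P=I$, contrary to property 1. Hence $\alpha_\star>0$.

*Step 1: Contraction reduces the determinant.* Let $D=M(N-1)$, let the columns of $U$ be an orthonormal basis of $\mathcal C^\perp$, and put $Q=U^TPU$. Property 3 gives $\det P=\det Q$. Since $Q^TQ=U^TP^T(I-J)PU$, property 1 gives $E\operatorname{tr}(Q^TQ)\le D(1-\epsilon)$. The arithmetic–geometric mean inequality and Jensen's inequality yield
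$$E\ln|\det P|\le\frac D2\,E\ln\frac{\operatorname{tr}(Q^TQ)}D\le\frac D2\ln(1-\epsilon).\tag{6}$$

*Step 2: Some agent forgets quickly.* By properties 3 and 4, $W_{kk}=I$ for $k\in S$. With the senders listed first, $P$ is block triangular, so
$$\det P=\prod_{k\notin S}\det W_{kk}.$$
Put $p_k=\Pr(k\notin S)$. When $p_k>0$, let
$$\lambda_k=-\frac1M E\big[\ln|\det W_{kk}|\ \big|\ k\notin S\big]\in(-\infty,\infty].$$
This is well defined because property 2 gives finite second moments. In the sums below, terms with $p_k=0$ count as zero. By (6),
$$\sum_kp_k\lambda_k\ge\Lambda:=\frac{N-1}2\ln\frac1{1-\epsilon}.$$
Since $\sum_kp_k=N-s$, concavity gives
$$\sum_kp_k\ln\frac1{p_k}\le(N-s)\ln\frac N{N-s}=\alpha_\star\Lambda.$$
It follows that some agent $k$ has
$$p_k>0,\qquad\lambda_k>0,\qquad\ln(1/p_k)\le\alpha_\star\lambda_k.$$
Indeed, otherwise $\ln(1/p_k)\ge\alpha_\star\lambda_k$ whenever $p_k>0$, strictly if $\lambda_k>0$. At least one $\lambda_k$ is positive, so summing with weights $p_k$ contradicts the two preceding bounds.

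Fix this $k$. Choose $\alpha>\alpha_\star$ with $\beta<1/(1+\alpha)$, and then a finite $\lambda\in(0,\lambda_k)$ with $\ln(1/p_k)\le\alpha\lambda$.

*Step 3: An update can be placed in a forgotten direction.* Let $A_0,A_1,\ldots$ be independent with the law of $W_{kk}$ given $k\notin S$. By Fact 1, almost surely some unit vector $u$ satisfies $\|A_{n-1}\cdots A_0u\|\le e^{-\lambda n}$ for all large $n$. After a change of sign, one coordinate of $u$ is at least $M^{-1/2}$.

Hence some fixed coordinate vector $v$ has the following property. With probability at least $1/M$, the event
$$\{\exists u:\ \|u\|=1,\ \langle u,v\rangle\ge M^{-1/2},\ \|A_{n-1}\cdots A_0u\|\le e^{-\lambda n}\}$$
occurs for all large $n$. By Fatou's lemma, its probability is at least $1/(2M)$ for each large $n$.

Let $E_n$ be the event that $k$ is silent in the first $n$ iterations and the displayed event holds with $A_i=W_{kk}[i]$. Then
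$$\Pr(E_n)\ge\frac{p_k^n}{2M}\ge\frac{e^{-\alpha\lambda n}}{2M}.$$
By (4), Lemma 1 applies with $a=M^{-1/2}$ and $b=C_0=1$. All the costs it produces vanish on the ball of radius $a$ centered at $-v$. □

## 4. BROADCAST GOSSIP

Throughout this section, except in Corollary 1, we use Example 1 on a fixed connected graph of maximum degree $\Delta$. We write $V(t,i)=V[t-1]\cdots V[i]$ and
$$\alpha=\frac{\ln(1+1/\Delta)}{\ln(1/\gamma)},\qquad\beta=\frac1{1+\alpha},\qquad q=1+\frac1\alpha=\frac1{1-\beta}.\tag{7}$$
Thus $\gamma^\alpha=\Delta/(\Delta+1)$. Constants may depend on the graph, $\gamma$ and $\mu_0$, but never on the problem or on $M$.

### 4.1 The influence of an update

The quantity
$$Y_k^n[i]=\min_j\,[V(i+n,i)]_{jk}$$
is the share of an update by agent $k$ that every agent holds $n$ iterations later. It is nondecreasing in $n$, because the matrices are row stochastic. The next lemma is a finite-horizon form of the Lyapunov argument based on absolute probability sequences [14, 15].

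**LEMMA 2.** *For every realization and admissible problem, $\ell_k[i]\le1$ and, componentwise,*
$$\kappa\sum_{i<t}V(t,i)\,\ell[i]\le\mathbf 1.\tag{8}$$
*Consequently, for any positive integers $n(i)$,*
$$\sum_{i\ge0}\sum_kY_k^{n(i)}[i]\,\ell_k[i]\le1/\kappa.\tag{9}$$

PROOF. Let $y[i]=(\|h_k[i]\|^2)_k$. By (2) and convexity,
$$0\le y[i+1]\le V[i](y[i]-\kappa\ell[i]).$$
Iterating from $y[0]\le\mathbf 1$ gives (8) and $\ell[i]\le y[i]\le\mathbf 1$. For $t\ge i+n(i)$ we have $[V(t,i)]_{1k}\ge Y_k^{n(i)}[i]$. So the first component of (8), with $t$ large, bounds every partial sum in (9). □

The first two moments of the limiting influence are studied in [10]. We need its lower tail, with the exact power and no logarithmic factor. The key point is that once two adjacent agents hold an update, it is strictly harder to erase.

**LEMMA 3.** *There are $C<\infty$ and $\rho\in(0,1)$ such that, for all $k$, $i$, $n$ and $x>0$,*
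$$\Pr(Y_k^n[i]\le x)\le C(x^\alpha+\rho^n).$$

PROOF. We may fix $k$ and take $i=0$. Put $z[t]=V(t,0)e_k$. Let $\sigma$ be the first iteration in which $k$ sends, and let $G$ count the earlier broadcasts by its neighbors. Then
$$\Pr(G\ge g)=\Big(\frac{\deg k}{\deg k+1}\Big)^g\le\gamma^{\alpha g},$$
and therefore
$$\Pr(\gamma^G\le y)\le y^\alpha\qquad(y>0).\tag{10}$$

Fix a neighbor $l$ of $k$. At time $\sigma+1$ we have $z_k=\gamma^G$ and $z_l=(1-\gamma)\gamma^G$. Each later broadcast by an agent $m$ multiplies $\sqrt{z_kz_l}$ by at least $\gamma^{c(m)}$, where
$$c(m)=\tfrac12\big(1_{\{m\sim k\}}+1_{\{m\sim l\}}\big).$$
Put $w(m)=\gamma^{-\alpha c(m)}=(1+1/\Delta)^{c(m)}\in[1,2]$. Convexity gives $w(m)\le1+c(m)/\Delta$, strictly for $m=k$ because $c(k)=1/2$. Since $\sum_mc(m)\le\Delta$,
$$\theta:=\frac1N\Big(\sum_mw(m)-1\Big)<1.$$
Thus every agent $m'$ satisfies
$$\frac1N\sum_{m\ne m'}w(m)\le\theta,\qquad\frac{w(m')}N\le1.\tag{11}$$

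Consider the word formed by repeating $1,\ldots,N$ a total of $N-1$ times, and let $R=N(N-1)$ be its length. Call a block of $K$ senders *good* if it contains this word as a subsequence, and *bad* otherwise. In a good block, any simple path can be traversed by successive broadcasts. So every entry of the block's matrix product is at least $\eta^K$, where $\eta=\min\{\gamma,1-\gamma\}$.

In a bad block, greedy matching finds only $r<R$ letters of the word. Given the matching positions, the sender is prescribed at those positions, and one specific sender is excluded at every other position. By (11),
$$E\Big[1_{\{\text{bad}\}}\prod_{t\in\text{block}}w(m[t])\Big]\le\sum_{r<R}\binom Kr\theta^{K-r}.$$
Fix $K$ so large that the right side is at most $1/2$.

Divide the iterations after $\sigma$ into blocks of length $K$. Let $B$ be the number of bad blocks before the first good one, and let $Z$ be the product of $\gamma^{c(m[t])}$ over these bad blocks. Then $Z$ is independent of $G$, and
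$$E[Z^{-\alpha}]\le\sum_{b\ge0}2^{-b}=2,\qquad\Pr(B\ge b)\le2^{-b}.$$
At the start of the first good block, $\max\{z_k,z_l\}\ge\eta\gamma^GZ$. That block ends at time $\tau=\sigma+1+K(B+1)$, so
$$Y_k^n[0]\ge\eta^{K+1}\gamma^GZ\qquad(n\ge\tau).$$
Conditioning on $Z$ and using (10), as in Breiman's lemma [16], gives
$$\Pr(Y_k^n[0]\le x)\le\Pr(\tau>n)+2\eta^{-\alpha(K+1)}x^\alpha.$$
Finally, $\tau$ has an exponential tail because $\sigma$ and $B$ do. □

For the lower bounds, fix an agent $k$ of degree $\Delta$. Let $t_1<t_2<\cdots$ be the iterations in which it sends, and let $G_r$ count the broadcasts by its neighbors between $t_r$ and $t_{r+1}$. The $G_r$ are i.i.d. with $\Pr(G_r\ge n)=\gamma^{\alpha n}$, and $t_r/r\to N$ almost surely.

**LEMMA 4.** *Let $A$ be a set of indices with $\sum_{r\in A}\gamma^{G_r}\le1/4$. Start all agents at a unit vector $v$. Give agent $k$ the cost $\max\{0,\langle v,h\rangle\}$ at the iterations $t_r+1$, $r\in A$, and let all other costs be zero. Then each of these iterations is a $\frac12$-error.*

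PROOF. Every update has length at most 2, since $\ell_k[i]\le1$. Column $k$ of $V(t_{r+1},t_r+1)$ equals $\gamma^{G_r}e_k$, and further mixing keeps its entries in $[0,\gamma^{G_r}]$. By (3),
$$\|h_k[t_r+1]-v\|\le2\sum_{r'\in A,\ r'<r}\gamma^{G_{r'}}\le\tfrac12.\qquad□$$

### 4.2 Exact growth of the loss

**THEOREM 2.** *(Pathwise behavior of broadcast gossip) With the exponents in (7), almost every realization satisfies the following.*

*(a) (Summability) There is a finite $C$, depending on the realization, such that every admissible problem satisfies*
$$\sum_{T\ge1}\big(L(T)/T\big)^q\le C.$$

*(b) (Converse) For every nondecreasing $f\ge0$ with $\sum_T(f(T)/T)^q<\infty$, some admissible problem has at least $f(T)$ $\frac12$-errors in the first $T$ iterations, for all large $T$.*

*(c) (Finite horizon) The ratio $L^\star(T)/T^\beta$ stays between two positive finite constants for all large $T$.*

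Applying (b) to $4f$ gives an exact test. For nondecreasing $f\ge0$, a single problem can achieve $L(T)\ge f(T)$ for all large $T$ if and only if $\sum_T(f(T)/T)^q<\infty$.

PROOF. *(a)* For $j\ge1$, let $I_j=\{2^{j-1}-1,\ldots,2^j-2\}$ and $x_j=(j^{-2}2^{-j})^\beta$. Define
$$\nu_j(x)=\#\{(i,k):\ i\in I_j,\ Y_k^{j^2}[i]\le x\}.$$
We claim that almost surely there is a finite $C'$ such that
$$\nu_j(x)\le C'2^jx^\alpha\qquad\text{for all }j\ge1,\ x\ge x_j.\tag{12}$$

Fix an agent and $x\ge x_j$. Since $\rho^{j^2}=O(x_j^\alpha)$, Lemma 3 bounds the mean of that agent's contribution to $\nu_j(x)$ by $F=C_12^jx^\alpha$, for a constant $C_1$. Indicators whose times differ by at least $j^2$ are independent, so the variance is at most $2j^2F$. By Chebyshev's inequality, the contribution exceeds $2F$ with probability at most
$$2j^2/F=O(j^42^{-\beta j}),$$
where we used $\alpha\beta=1-\beta$.

Take a union bound over the agents and the $O(j)$ values $x=2^rx_j\le2$, $r\ge0$, and apply the Borel–Cantelli lemma. Monotonicity in $x$ then gives (12) for large $j$ and $x\le1$. The trivial bound $\nu_j(x)\le N2^j$ covers the remaining cases after enlarging $C'$.

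Now fix any admissible problem. Let $L_j$ be its loss during $I_j$, and put
$$b_j=j^{-2}+\sum_{i\in I_j}\sum_kY_k^{j^2}[i]\,\ell_k[i].$$
By (9), $\sum_jb_j\le2+1/\kappa$. Separating the terms with influence at most $x$ gives $L_j\le\nu_j(x)+b_j/x$. With $x=(b_j2^{-j})^\beta\ge x_j$, we obtain
$$L_j\le(C'+1)\,2^{\beta j}b_j^{1/q}.$$
For $2^{j-1}\le T<2^j$, it follows that
$$L(T)\le(C'+1)2^{\beta j}y_j,\qquad y_j=\sum_{j'\le j}2^{-\beta(j-j')}b_{j'}^{1/q}.$$
Since $(1-\beta)q=1$, Young's convolution inequality yields
$$\sum_T\big(L(T)/T\big)^q\le\big(2(C'+1)\big)^q\sum_jy_j^q\le\Big(\frac{2(C'+1)}{1-2^{-\beta}}\Big)^q\sum_jb_j.$$
This proves (a).

*(b)* Almost surely, the following holds for all large $j$ and all integers $n\ge0$ with $2^j\gamma^{\alpha n}\ge j^2$: at least $2^{j-1}\gamma^{\alpha n}$ indices $r\in[2^j,2^{j+1})$ have $G_r\ge n$. Indeed, Chebyshev's inequality bounds each failure probability by $4/(2^j\gamma^{\alpha n})$, and these bounds sum over the relevant $n$ to $O(j^{-2})$.

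Given an integer $K\in[j^2,2^{j-1}]$, take the largest $n$ with $2^{j-1}\gamma^{\alpha n}\ge K$. Then $\gamma^n<\gamma^{-1}(K2^{1-j})^{1/\alpha}$. So there is a set $A_j\subset[2^j,2^{j+1})$ of $K$ indices with
$$\sum_{r\in A_j}\gamma^{G_r}\le C_2\,2^j(K/2^j)^q,\qquad C_2=2^{1/\alpha}/\gamma.\tag{13}$$
For large $j$, all the iterations $t_r+1$ with $r\in A_j$ precede $T_j=N2^{j+2}$.

Choose $K=K_j=\max\{j^2,\lceil f(T_{j+1})\rceil\}$. Since $f$ is nondecreasing and $q>1$, grouping the series for $f$ over the intervals $[T_{j+1},T_{j+2})$ shows that
$$\sum_j2^j(K_j/2^j)^q<\infty.$$
In particular, $K_j\le2^{j-1}$ for large $j$. By (13), Lemma 4 applies to $A=\bigcup_{j\ge j_0}A_j$ if $j_0$ is large enough. For $j\ge j_0$ and $T_j\le T<T_{j+1}$, it gives at least $K_j\ge f(T)$ errors before time $T$.

*(c)* By (a), $L(T)^q\sum_{t\ge T}t^{-q}\le C$. Hence $L^\star(T)=O(T^{1-1/q})=O(T^\beta)$.

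For the lower bound, take $j$ with $T_j\le T<T_{j+1}$. Use the single set $A_j$ with $K=\lfloor c2^{\beta j}\rfloor$, where $C_2c^q=1/4$. For large $T$, (13) and Lemma 4 give $L^\star(T)\ge K/4$, which has order $T^\beta$. □

We can now identify the best exponent that any choice of single-sender weights achieves.

**COROLLARY 1.** *(Optimal exponent) Fix $N\ge2$, $M\ge1$ and $\epsilon\in(0,1)$, and let*
$$\beta_\star=\frac{\ln\frac1{1-\epsilon}}{\ln\frac1{1-\epsilon}+2\ln\frac N{N-1}}.$$
*Every single-sender scheme with parameter $\epsilon$ satisfies, almost surely,*
$$\liminf_{T\to\infty}\frac{\ln L^\star(T)}{\ln T}\ge\beta_\star.$$
*Broadcast gossip on the complete graph with $\gamma=\sqrt{1-\epsilon}$ is such a scheme, and its $L^\star(T)$ almost surely has exact order $T^{\beta_\star}$.*

PROOF. For $s=1$, the exponent $1/(1+\alpha_\star)$ in Theorem 1 equals $\beta_\star$. For $\Delta=N-1$ and $\gamma=\sqrt{1-\epsilon}$, so does the exponent in Theorem 2(c). □

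**Remark 1.** *(On Theorem 2 and Corollary 1)*

1. The exponents can be close to one. With the value $\gamma=1/2$ used in the simulations of [1] and $\Delta=30$, we get $\beta\approx0.95$. With $N=100$ and $\epsilon=0.1$, no single-sender scheme does better than $\beta_\star\approx0.84$.

2. A weaker pathwise guarantee survives. Almost surely, the average loss $L(T)/T$ of broadcast gossip is $O(T^{-1/q})$, uniformly over admissible problems.

3. Lemma 4 switches one fixed function on and off, which is the asynchronous model of Remark 1.3 in [1]. Only the update times depend on the schedule.

4. Failure can occur without anyone predicting the schedule. Fix integers $n_j\ge1$ with $\sum_j\gamma^{n_j}\le1/4$. After each broadcast by $k$, if $j-1$ measurements have arrived so far, let a new one arrive with probability $\gamma^{\alpha n_j}$ and trigger the cost in Lemma 4. Draw the ensuing silent period conditionally on $G_r\ge n_j$ if a measurement arrived, and on $G_r<n_j$ otherwise. Given the earlier periods, each period has its original law, so the senders remain exactly i.i.d. and uniform. Yet Lemma 4 gives infinitely many errors almost surely. In this model the agent is merely slow to transmit after processing data.

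### 4.3 Look-ahead and the asynchronous broadcast POCS algorithm

The source localization algorithm in [1] has two special features: its costs depend only on past and present senders, and only the sender updates. We examine them separately. A random admissible problem has *look-ahead* $H\ge0$ if its initial estimates are deterministic and its costs and subgradients at iteration $i$ are determined by $m[0],\ldots,m[i+H-1]$.

**THEOREM 3.** *Broadcast gossip satisfies the following.*

*(a) (Bounded look-ahead) Every problem with look-ahead $H$ has $E[L(\infty)]\le N\gamma^{-H}/\kappa$. Some such problem almost surely has at least $\lfloor\gamma^{-H}/4\rfloor$ $\frac12$-errors.*

*(b) (Growing look-ahead) If $H$ is replaced by any deterministic sequence $H(i)\to\infty$, some such problem almost surely has infinitely many $\frac12$-errors.*

*(c) (Updates by the sender only) Restrict attention to problems with $\Theta_k[i]=0$ for $k\ne m[i]$, with no limit on look-ahead. On the complete graph, $L(\infty)\le1/(\kappa(1-\gamma))$ for every realization. On any other connected graph, let*
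$$0<\beta'<\frac{\ln(1/\gamma)}{\ln(1/\gamma)+N\ln N}.$$
*Then almost every realization admits such a problem with at least $T^{\beta'}$ $\frac12$-errors in the first $T$ iterations, for all large $T$.*

PROOF. *(a)* For $t\ge i+H$, the matrix $V(t,i+H)$ is independent of $V(i+H,i)\ell[i]$, and its expectation has unit column sums. Also $V(i+H,i)\ge\gamma^HI$ entrywise. Hence
$$E[\mathbf 1^TV(t,i)\ell[i]]\ge\gamma^HE[\mathbf 1^T\ell[i]].$$
Sum the components of (8), take expectations and let $t\to\infty$ to obtain the upper bound.

For the lower bound, apply Lemma 4 to the first $\lfloor\gamma^{-H}/4\rfloor$ indices $r$ for which the $H$ senders following $t_r$ are all neighbors of $k$. This rule has look-ahead $H$.

*(b)* Fix integers $n_j\ge1$ with $\sum_j\gamma^{n_j}\le1/4$, and set $r_0=0$. Let $r_j$ be the first index $r>r_{j-1}$ such that $H(t_r+1)\ge n_j$ and the $n_j$ senders following $t_r$ are all neighbors of $k$. Each $r_j$ is almost surely finite, and Lemma 4 applies to $A=\{r_1,r_2,\ldots\}$.

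*(c)* On the complete graph, $Y^1_{m[i]}[i]=1-\gamma$, so (9) gives the bound.

Otherwise, choose distinct nonadjacent agents $k$ and $k_1$. List all agents as $k_1,\ldots,k_N$ so that each one after the first is adjacent to an earlier one. Let $E_n$ be the event that $m[0]=k$ and that $k_1,\ldots,k_{N-1}$ then send $n$ times each, in this order. It is determined by the first $Nn$ iterations and has probability at least $N^{-Nn}$.

On $E_n$, the vector $V(1,0)e_k$ has entries in $[0,1]$ and vanishes at $k_1$. We claim that after the run of $k_j$, the entries at $k_1,\ldots,k_j$ and their neighbors are at most $j\gamma^n$. By induction, the entry at $k_j$ is at most $(j-1)\gamma^n$ when its run starts. The run leaves each neighbor with at most $\gamma^n+(j-1)\gamma^n$ and changes no other entry, which proves the claim.

After $N-1$ runs every entry is therefore at most $N\gamma^n$, and later mixing preserves this bound. Apply Lemma 1 with $u=v$, $a=c=1$, $b=N$, $C_0=N^{3/2}$ and $\lambda=\ln(1/\gamma)$, and with $N\ln N/\lambda$ in place of $\alpha$. Its nonzero costs occur only when $k$ sends. □

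Without noise, the costs of the asynchronous broadcast POCS algorithm are zero or distances to sets containing the source, and they have look-ahead one. After translation and scaling, Theorem 3(a) proves their almost sure asymptotic minimization. Theorem 3(c) shows that, except on complete graphs, restricting updates to the sender would not suffice by itself. We do not claim that the exponent in that part is sharp.

## 5. CONCLUSIONS

Giving up simultaneous exchange has an unavoidable price when costs may depend on the realized schedule. Every i.i.d. half-duplex scheme in the class of [1] admits polynomially many errors of fixed size, although all costs share a minimizer. For a single sender we found the optimal exponent in terms of $N$ and $\epsilon$. For broadcast gossip we found the exact growth on every connected graph and the exact order of the dependence on look-ahead.

We have not determined the optimal exponent with several simultaneous senders, or with sender-only updates on incomplete graphs. Our lower bound also does not cover weights that react to the estimates, which [1] permits.

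## 6. REFERENCES

[1] R. L. G. Cavalcante, A. Rogers, N. R. Jennings, and I. Yamada, "Distributed multiagent learning with a broadcast adaptive subgradient method," in *Proc. AAMAS*, 2010, pp. 1039–1046.

[2] I. Yamada and N. Ogura, "Adaptive projected subgradient method for asymptotic minimization of sequence of nonnegative convex functions," *Numer. Funct. Anal. Optim.*, vol. 25, 2004.

[3] R. L. G. Cavalcante, I. Yamada, and B. Mulgrew, "An adaptive projected subgradient approach to learning in diffusion networks," *IEEE Trans. Signal Processing*, vol. 57, 2009.

[4] S. Boyd, A. Ghosh, B. Prabhakar, and D. Shah, "Randomized gossip algorithms," *IEEE Trans. Inform. Theory*, vol. 52, 2006.

[5] T. C. Aysal, M. E. Yildiz, A. D. Sarwate, and A. Scaglione, "Broadcast gossip algorithms for consensus," *IEEE Trans. Signal Processing*, vol. 57, 2009.

[6] A. Nedić, "Asynchronous broadcast-based convex optimization over a network," *IEEE Trans. Automat. Control*, vol. 56, 2011.

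[7] A. Aghajan and B. Touri, "Distributed optimization over dependent random networks," arXiv:2010.01956.

[8] W. Li, Z. Chen, Y. Lou, and Y. Hong, "Convergence properties of the distributed projected subgradient algorithm over general graphs," arXiv:2103.16993.

[9] N. Cesa-Bianchi, T. R. Cesari, and C. Monteleoni, "Cooperative online learning: Keeping your neighbors updated," arXiv:1901.08082.

[10] P. Frasca and F. Fagnani, "Broadcast gossip averaging algorithms: Interference and asymptotical error in large networks," arXiv:1005.1292.

[11] D. Ruelle, "Ergodic theory of differentiable dynamical systems," *Publ. Math. IHÉS*, vol. 50, 1979.

[12] W. Kahan, *Gauss–Seidel Methods of Solving Large Systems of Linear Equations*, Ph.D. thesis, University of Toronto, 1958.

[13] B. Gerencsér and L. Gerencsér, "Tight bounds on the convergence rate of generalized ratio consensus algorithms," arXiv:1901.11374.

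[14] B. Touri and A. Nedić, "Product of random stochastic matrices," *IEEE Trans. Automat. Control*, vol. 59, 2014.

[15] A. Nedić and J. Liu, "On convergence rate of weighted-averaging dynamics for consensus problems," *IEEE Trans. Automat. Control*, vol. 62, 2017.

[16] L. Breiman, "On some limit theorems similar to the arc-sin law," *Theory Probab. Appl.*, vol. 10, 1965.
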